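# Model-Free Decontamination via an Optimal Exchange between Observed Normal and Anomalous Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Anomaly detectors are often trained on a large contaminated dataset together with two small labeled datasets, one normal and one anomalous. We determine the exchange rate between the two small datasets, for arbitrary learning algorithms and arbitrary distributions. Let $\eta$ be the contamination ratio and fix $\xi>0$. We prove that the $M$ normal samples used by any learner can be replaced with $L$ labeled anomalies and additional contaminated data, so that its error $\epsilon$ becomes $O_\xi(\epsilon+\eta e^{-(1-\xi)\kappa})$, where $\kappa=(1-\eta)L/(\eta M)$. A lower bound of $\eta e^{-\kappa}/11$ shows that the exponent is optimal. In the worst case, one normal sample is therefore worth asymptotically $\frac{\eta}{1-\eta}\log\frac{\eta}{\epsilon}$ anomalies, and the symmetric statement holds in the other direction. If $\eta$ is known, the constant-factor loss in error can be reduced to $1+\xi$, at the price of a smaller exponent. We also show that flipping up to half of the labels costs only a logarithmic factor when $\eta\le1/3$. Unobserved anomaly types add an error of the order of their total mass, which in general only normal labels can remove.

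## 1. Introduction

Anomaly detection asks for a rule that separates rare and diverse abnormal instances from normal ones. The standard approach learns this rule from normal data (Ruff et al., 2018). Large datasets are seldom screened, however, so the training data usually contain anomalies as well.

A common remedy is to add a little supervision. Several methods use a small set of labeled anomalies (Ruff et al., 2020; Tian et al., 2022; 2023). Lv et al. (2024) argued that a small normal dataset should be collected too. They designed an adversarial objective on all three datasets and showed that, under disjoint supports, its minimizer is the normal-data distribution. They also studied label flipping and anomaly types that are missing from the labeled set.

These guarantees concern population distributions. At that level, access to the normal distribution already solves the problem, so they cannot tell us what a *small* labeled dataset contributes. Does the normal dataset carry information that labeled anomalies cannot supply? How many labels of one kind make up for a label of the other? Bounds based on VC dimension do not settle these questions, since a learner may succeed with few labels because of pretraining, margins or cluster structure that such bounds do not capture.

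In this paper, we answer both questions with no assumption on the model or on the two distributions. Let $\pi$ and $\eta=1-\pi$ be the proportions of normal and anomalous data. Suppose that some learner reaches error $\epsilon<\min(\pi,\eta)$ with $M$ normal labels and $K$ anomalous labels. For any fixed $\xi>0$, we convert it into a learner that uses more contaminated data and reaches error $O_\xi(\epsilon)$ with, up to rounding, either

$$K+(1+\xi)\,\frac{\eta}{\pi}\,M\log\frac{\eta}{\epsilon}\quad\text{anomalies and no normal labels,}\tag{1}$$

or

$$M+(1+\xi)\,\frac{\pi}{\eta}\,K\log\frac{\pi}{\epsilon}\quad\text{normal labels and no anomalies.}\tag{2}$$

The guarantee holds separately on every instance, and $\eta$ need only be known within a constant factor. Neither the logarithm nor its coefficient can be improved as $\epsilon\to0$. We then extend the result to flipped labels and to incomplete anomaly types. All results concern sample sizes. The conversion calls the original learner exponentially many times, and we do not propose it as a practical training procedure.

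## 2. Related Work

Learning from contaminated data and labels of one class is known as positive-unlabeled learning. Finite-sample guarantees were obtained for classes of bounded capacity in (Liu et al., 2002; Blanchard et al., 2010), and nearly matching VC bounds without a known class prior were given in (Mansouri & Ben-David, 2025). One-class and two-class supervision were compared in (Niu et al., 2016) through their Rademacher upper bounds. Mutually contaminated samples were treated in (Scott et al., 2013). Another line of work combines untrusted data with a few verified samples under distributional assumptions (Charikar et al., 2017; Chen et al., 2025). None of these results competes with an arbitrary learner on the instance at hand.

The closest work that does treat the learner as a black box is (Hopkins et al., 2024). Their reduction runs the learner on all labelings or subsamples of an unlabeled set and selects among the outputs. The list has exponential size, so selection by a single union bound multiplies the number of labels by a power of $1/\epsilon$. We start from the same enumeration, but prune the list so that the overhead becomes logarithmic, with the optimal constant.

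Our proofs borrow several classical ideas. For a fixed, known marginal, learnability is related to covering numbers in (Benedek & Itai, 1991) and to local packing numbers in (Bshouty et al., 2009). Union bounds over shells of a local packing go back to (Le Cam, 1973; Birgé, 1983). Our greedy pruning resembles the maximal code of (Feinstein, 1954). We also use leave-one-out prediction (Haussler et al., 1994), Gibbs posteriors (Catoni, 2007), and random linear inequations (Friedl et al., 2003). The new step is to extract from an arbitrary learner, with the marginal unknown, one code whose local size is sharply controlled at every scale.

## 3. Method

### 3.1. Problem Formulation

An *instance* consists of two distributions $p^+$ and $p^-$ on a measurable space and a proportion $\pi\in(0,1)$. With $\eta=1-\pi$, the contaminated distribution is

$$p_{\rm data}=\pi p^++\eta p^-.$$

The supports of $p^+$ and $p^-$ may overlap. An *$(N,M,K)$-learner* receives independent datasets $\mathcal X,\mathcal X^+,\mathcal X^-$ of $N,M,K$ i.i.d. samples from $p_{\rm data},p^+,p^-$, respectively. It may be randomized, and it returns a detector $h$, where $h(\mathbf x)=1$ means "anomalous". We require only that its prediction be measurable. Its error is

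$$\operatorname{err}(\mathsf{Alg})=\mathbb E\big[\pi\,p^+(h=1)+\eta\,p^-(h=0)\big].$$

This covers one-class, supervised and semi-supervised methods.

Our goal is to replace $M\ge1$ normal samples by $L\ge1$ additional anomalies. The relevant quantity is

$$\kappa=\frac{L/\eta}{M/\pi},$$

which compares the numbers of labels per unit of probability mass. Logarithms are natural, and $C,c$ denote positive absolute constants.

### 3.2. Replacing the Normal Dataset with Observed Anomalies

Given an $(N,M,K)$-learner $\mathsf{Alg}$, we construct an $(N+n,0,K+L)$-learner $\mathsf{Alg}'$ with parameters $\delta\in(0,1)$ and $\beta>0$.

**Pool.** Set aside $N$ contaminated samples, $K$ anomalies and the random seed of $\mathsf{Alg}$, and call them $W$. Form a pool from the test point, $n-1$ further contaminated samples and the $L$ further anomalies. Shuffle it uniformly and write it as $(\mathbf x_i)_{i\in V}$, where $V=\{1,\dots,n+L\}$. Let $J\subseteq V$ be the positions of the labeled anomalies.

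**Code.** For each $M$-subset $T\subseteq V$, run $\mathsf{Alg}$ on $W$ with $(\mathbf x_i)_{i\in T}$ as its normal dataset. Call the resulting detector $h_T$, and put

$$F(T)=\{i\in V\setminus T:h_T(\mathbf x_i)=1\}.$$

A *candidate* is a set $B\subseteq V$ with $|B^c|\ge M$, viewed as a guess for the anomalous positions. Let $P_B$ be the uniform distribution on $M$-subsets of $B^c$, and define

$$\operatorname{loss}(B)=\mathbb E_{T\sim P_B}|F(T)\triangle B|,\qquad \mathcal T_B=\{T\subseteq B^c:\ |T|=M,\ |F(T)\triangle B|\le \operatorname{loss}(B)/\delta\}.$$

Scan the candidates in order of nondecreasing loss. Keep $B$ if its *cell* $\mathcal T_B$ is disjoint from the cells of all candidates kept earlier. The kept candidates form the code $\mathcal C$. All ties, here and below, are broken by a fixed order on subsets of $V$. This step does not use $J$.

**Selection.** Choose

$$\hat B\in\arg\min_{B\in\mathcal C}\ \Phi(B),\qquad \Phi(B)=|B|+\theta\,|J\setminus B|,\qquad\theta=\beta n/L.\tag{3}$$

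Set $\hat A=\hat B$, except that $\hat A=\emptyset$ if $|\hat B|>\beta n$ or there are no candidates. The test point is declared anomalous if its position lies in $\hat A$.

Up to a constant, $\Phi(B)/n$ equals $|B|/n-\beta|J\cap B|/L$. We take $\beta$ larger than the contamination ratio, following the idea of Lv et al. (2024) to over-weight the observed anomalies.

**Theorem 3.1.** *Let $\mathsf{Alg}$ be any $(N,M,K)$-learner, let $\xi\in(0,1/2]$, and let $\bar\eta\in(0,1]$. For a suitable $\delta=\delta(\xi)$ and $\beta=\bar\eta/\delta$,*

$$\operatorname{err}(\mathsf{Alg}')\le\frac{C}{\xi^4}\cdot\frac{\bar\eta}{\eta}\Big(\operatorname{err}(\mathsf{Alg})+\eta\,e^{-(1-\xi)\kappa}\Big)$$

*on every instance with $\eta\le\bar\eta$ and $n\ge C\xi^{-3}(L+\kappa)/\eta$.*

This gives (1). Since $\eta$ is not assumed small, the two classes can be interchanged, which gives (2). In that direction, if $\pi\ge1/2$, the trivial upper bound $\pi\le1$ is all the prior knowledge needed. The number of additional contaminated samples in Theorem 3.1 is $O_\xi(\kappa(M/\pi+1/\eta))$, which is linear in $M$ for fixed $\kappa$.

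The exponent has a simple explanation. Consider codewords of roughly the correct size that miss a fraction $r$ of the true anomalies. A training set drawn for such a codeword contains about $r\eta M/\pi$ anomalies, each carrying about $\log(1/r)$ nats of information about the codeword. Because cells are disjoint, there are at most roughly $\exp\{(r\eta M/\pi)\log(1/r)\}$ such codewords. Each survives the labeled anomalies with probability about $e^{-rL}$. Hence they are all eliminated once $\log(1/r)<\kappa$. Appendix A contains the proof.

A constant-factor loss matters when the classes overlap substantially. It can be removed if $\eta$ is known.

**Theorem 3.2.** *Suppose that $\eta$ is known, $\xi\in(0,1/2]$, $L\ge2$ and $n\ge C\xi^{-2}(L+\kappa)/\eta$. For every $(N,M,K)$-learner $\mathsf{Alg}$, there is an $(N+n,0,K+L)$-learner $\mathsf{Alg}'$ such that, for all $p^+$ and $p^-$,*

$$\operatorname{err}(\mathsf{Alg}')\le(1+\xi)\operatorname{err}(\mathsf{Alg})+C\eta\,e^{-c\xi^2\kappa}.$$

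Half of the anomalies are used to clean the pool approximately. The other half select among detectors trained on the nearly clean part. See Appendix B.

### 3.3. Learning When the Small Datasets Are Flipped

Lv et al. (2024) exchange a fraction $\gamma$ of the labels during training and show that the population optimum survives for small $\gamma$. We consider a harsher version in which the true labels are lost. The only supervision is a sample from

$$\tilde p=(1-\gamma)p^-+\gamma p^+,$$

where $\gamma$ is unknown. This one dataset can replace both clean datasets.

**Theorem 3.3.** *Suppose that $\eta\le1/3$ is known, $\epsilon\in(0,1/2]$, and*

$$L\ge C(\eta M+K+1)\log(1/\epsilon),\qquad n\ge100L/\eta.$$

*For every $(N,M,K)$-learner $\mathsf{Alg}$, there is a learner $\mathsf{Alg}'$ that uses only $N+n$ contaminated samples and $L$ samples from $\tilde p$, and satisfies*

$$\operatorname{err}(\mathsf{Alg}')\le C\big(\operatorname{err}(\mathsf{Alg})+\epsilon\big)$$

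*for all $p^+$, $p^-$ and $\gamma\in[0,1/2]$.*

The value $\gamma=1/2$ is allowed because $\tilde p$ is then still richer in anomalies than $p_{\rm data}$. The proof, in Appendix C, uses a code that simulates both clean datasets at once.

### 3.4. Considering Anomaly Types That Are Missing from $\mathcal X^-$

As in (Lv et al., 2024), write $p^-=\alpha p_c^-+(1-\alpha)p_u^-$ with $\alpha\in(0,1]$. Suppose that all labeled anomalies, for both learners, come from $p_c^-$. Errors are still measured on the full distribution $p^-$.

**Theorem 3.4.** *In this setting, under the conditions of Theorem 3.1, the same learner $\mathsf{Alg}'$ satisfies*

$$\operatorname{err}(\mathsf{Alg}')\le\frac{C}{\xi^4}\cdot\frac{\bar\eta}{\eta}\Big(\operatorname{err}(\mathsf{Alg})+\eta\,e^{-(1-\xi)\kappa}+(1-\alpha)\eta\Big).$$

The learner does not need to know $\alpha$. The proof is in Appendix A. Conversion (2) has no such extra term, because it uses no labeled anomalies. Normal labels alone can therefore match a learner that was given labeled anomalies of *all* types.

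### 3.5. Recovering the Normal-data Distribution

A detector $h$ defines a sampler, which draws from $p_{\rm data}$ and rejects flagged points. Write $p_h=p_{\rm data}(\cdot\mid h=0)$, defined arbitrarily if that event is null. Let $\operatorname{err}(h)=\pi p^+(h=1)+\eta p^-(h=0)$.

**Proposition 3.5.** *Every detector satisfies $\operatorname{TV}(p_h,p^+)\le\operatorname{err}(h)/\pi$. Conversely, suppose that $p^+$ and $p^-$ are mutually singular and that $p_{\rm data}$ and $\pi$ are known. Then any distribution $p_g$ yields a detector with $\operatorname{err}(h)\le4\pi\operatorname{TV}(p_g,p^+)$.*

Each theorem above thus gives a total-variation guarantee for learning $p^+$. Under disjoint supports and known $p_{\rm data}$ and $\pi$, the learner being converted may also be any generative method, evaluated in total variation. The proof is in Appendix D.

## 4. Optimality

The exponent in Theorem 3.1 is the best possible, even with disjoint supports, a known contamination ratio and unlimited contaminated data.

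**Theorem 4.1.** *Fix $\pi\in(0,1)$ and $\kappa>0$ with $\eta e^{-\kappa}\le\pi$. For all sufficiently large $M$, there is a finite family of instances with this $\pi$, disjoint supports and a common $p_{\rm data}$, such that:*

1. *Some $(0,M,0)$-learner has maximum error tending to zero as $M\to\infty$.*
2. *For every $N$ and every $L\le\kappa\eta M/\pi$, each $(N,0,L)$-learner has error at least $\eta e^{-\kappa}/11$ on some member.*

Consequently, $1-\xi$ cannot be replaced by $1+\xi$ in Theorem 3.1, whatever constant is placed in front. Interchanging the classes gives the same conclusion for (2).

The last term of Theorem 3.4 is also necessary.

**Theorem 4.2.** *Suppose that $0<\eta_u=(1-\alpha)\eta\le\pi$. There are two instances with disjoint supports on which one $(0,M,0)$-learner has error at most $\eta_ue^{-M\eta_u/\pi}$. Every learner that sees only samples from $p_{\rm data}$ and $p_c^-$ has error at least $\eta_u$ on one of them.*

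Both proofs are given in Appendix E.

## 5. Conclusion

We determined how labeled normal and anomalous data substitute for each other in the presence of a large contaminated dataset. If the labeled anomalies are representative, either dataset can replace the other for every learner, at the optimal rates (1) and (2). Flipped labels cost a logarithmic factor. If some anomaly types are missing, normal labels are in general indispensable for errors below the mass of those types. The constants multiplying the error are large, and we have not addressed running time or ranking criteria such as AUROC.

## A. Proof of Theorems 3.1 and 3.4

We prove Theorem 3.4, of which Theorem 3.1 is the case $\alpha=1$.

Let $X$ count the marked items in a uniform sample drawn without replacement. By (Hoeffding, 1963, Theorem 4), the expectation of a continuous convex function of $X$ is at most its value under sampling with replacement. Hence

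$$\mathbb Ee^{zX}\le\exp\{(e^z-1)\mathbb EX\}\qquad(z\in\mathbb R).\tag{4}$$

The first three lemmas hold for any fixed map $F$.

**Lemma A.1.** *Every candidate $B$ satisfies $P_B(\mathcal T_B)\ge1-\delta$, and some $B_0\in\mathcal C$ satisfies $|B_0\triangle B|\le2\operatorname{loss}(B)/\delta$. Distinct $B,B'\in\mathcal C$ satisfy*

$$1-2\delta\le\operatorname{TV}(P_B,P_{B'})\le\frac{M\max(|B\setminus B'|,|B'\setminus B|)}{\max(|B^c|,|B'^c|)}.\tag{5}$$

*The upper bound in (5) holds for any two candidates.*

*Proof.* The first claim is Markov's inequality. If $B$ was kept, take $B_0=B$. Otherwise some $T$ lies in $\mathcal T_B\cap\mathcal T_{B_0}$ for a codeword with $\operatorname{loss}(B_0)\le\operatorname{loss}(B)$. The triangle inequality through $F(T)$ gives the second claim.

The lower bound in (5) follows because the cells are disjoint. For the upper bound, assume $|B^c|\ge|B'^c|$. Then $P_B\le P_{B'}$ on their common support, so

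$$\operatorname{TV}(P_B,P_{B'})=P_B(T\cap B'\ne\emptyset)\le M|B'\setminus B|/|B^c|.\qquad\square$$

For $R\subseteq V$ and $\zeta\in(0,1]$, let $Q_{R,\zeta}$ be the distribution on all $M$-subsets of $V$ that is proportional to $\zeta^{|T\cap R|}$.

**Lemma A.2.** *If $|B^c|\ge2M$, then every $M$-subset $T\subseteq B^c$ satisfies*

$$\log\frac{P_B(T)}{Q_{R,\zeta}(T)}\le|T\cap R|\log\frac1\zeta+\frac{2M}{|B^c|}\big(|B\setminus R|+\zeta|B\cap R|\big).$$

*Proof.* Give weight $\zeta$ to elements of $R$ and weight $1$ to all others. The normalizer $Z$ of $Q_{R,\zeta}$ is the sum over $M$-subsets of the product of their weights. Weights on $B^c$ are at most $1$, and the total weight on $B$ is $\sigma=|B\setminus R|+\zeta|B\cap R|$. Splitting according to $k=|T\cap B|$ gives

$$Z\le\sum_{k=0}^M\frac{\sigma^k}{k!}\binom{|B^c|}{M-k}\le\binom{|B^c|}{M}\sum_{k\ge0}\frac1{k!}\Big(\frac{\sigma M}{|B^c|-M}\Big)^k\le\binom{|B^c|}{M}e^{2\sigma M/|B^c|}.$$

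Since $P_B(T)=\binom{|B^c|}{M}^{-1}$, the claim follows. $\square$

**Lemma A.3.** *Let $\delta\le1/100$ and $\ell=\log(1/\delta)$. Fix $A_c\subseteq A\subseteq V$, and put*

$$u=|A|,\qquad m=|A^c|,\qquad w=\frac{\theta L}{u},\qquad\hat\kappa=\frac{Lm}{Mu}.$$

*Assume $m\ge4M$, $|A_c|\ge\max(L,u/2)$ and $w\ge1/(2\delta)$. If $J$ is a uniform $L$-subset of $A_c$, then the minimizer in (3) satisfies*

$$\mathbb E|\hat B\triangle A|\le\frac C{\delta^2}\Big(w\operatorname{loss}(A)+|A\setminus A_c|+(1+\hat\kappa)\,u\,e^{-(1-13\delta\ell)\hat\kappa}\Big).$$

*Proof.* For a candidate $B$, write $a=|A\setminus B|$, $b=|B\setminus A|$ and $X=|J\setminus B|$. Then $\Phi(B)=u-a+b+\theta X$.

*Step 1: codewords that can cause a large error.* By Lemma A.1, fix $B_0\in\mathcal C$ with $d_0=|B_0\triangle A|\le2\operatorname{loss}(A)/\delta$. Define

$$D=d_0+\theta|J\setminus B_0|+|A\setminus A_c|,\qquad\text{so that}\qquad\mathbb ED\le(1+2w)d_0+|A\setminus A_c|.\tag{6}$$

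Since $\Phi(\hat B)\le\Phi(B_0)\le u+D$, the codeword $B=\hat B$ satisfies

$$b+\theta X\le a+D.\tag{7}$$

If $a\le D/\delta$, then $a+b\le3D/\delta$. Suppose instead that $D<\delta a$. We claim that

$$b\le(1+\delta)a,\qquad|B^c|\ge\frac m{1+\delta},\qquad|A_c\setminus B|\ge(1-\delta)a,\qquad\frac{Ma}m\ge1-5\delta.\tag{8}$$

The first inequality follows from (7). For the second, use $a\le|B^c|$ to get $|B^c|=m+a-b\ge m-\delta|B^c|$. The third holds because $|A\setminus A_c|\le D$. For the fourth, note that $B\ne B_0$ because $a>d_0$. Both $|B\setminus B_0|$ and $|B_0\setminus B|$ are at most $(1+2\delta)a$, so (5) gives

$$\frac{Ma}{m}\ge\frac{1-2\delta}{(1+2\delta)(1+\delta)}\ge1-5\delta.$$

Moreover, (7) and $w\ge1/(2\delta)$ imply

$$X\le2a/\theta\le4\delta La/u.\tag{9}$$

Call a codeword a *rival* if it satisfies (8). This property does not depend on $J$. Say that a rival *survives* if it satisfies (9). We have shown that either $|\hat B\triangle A|\le3D/\delta$, or $\hat B$ is a surviving rival.

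*Step 2: survival probability.* A fixed rival has $\mathbb EX\ge(1-\delta)La/u$. By (4) with $z=-\ell$, it survives with probability at most

$$\exp\Big\{\big(4\delta\ell-(1-\delta)^2\big)\frac{La}u\Big\}\le\exp\Big\{-\kappa_1\frac{Ma}m\Big\},\qquad\kappa_1=(1-6\delta\ell)\hat\kappa.\tag{10}$$

*Step 3: number of rivals.* For $j\ge0$, put

$$y_j=j\log(1+\delta),\qquad r_j=ue^{-y_j},\qquad\nu_j=Mr_j/m.$$

Shell $j$ consists of the rivals with $r_{j+1}<a\le r_j$. For such a rival,

$$\mathbb E_{P_B}|T\cap A|=Ma/|B^c|\le(1+\delta)\nu_j.$$

By Markov's inequality, the event $|T\cap A|\le(1+6\delta)\nu_j$ has $P_B$-probability at least $2\delta$. Its intersection with $\mathcal T_B$ therefore has probability at least $\delta$.

Apply Lemma A.2 with $R=A$ and $\zeta=e^{-y_j}$. Since $b\le2r_j$ and $\zeta u=r_j$, the last term in that lemma is at most $8\nu_j$. Thus

$$Q_{A,\zeta}(\mathcal T_B)\ge\delta\exp\{-\nu_j[(1+6\delta)y_j+8]\}.$$

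The cells are disjoint, so

$$|\text{shell }j|\le\delta^{-1}\exp\{\nu_j[(1+6\delta)y_j+8]\}.\tag{11}$$

*Step 4: summing over shells.* Define $y^*$ by $(1+6\delta)y^*+8=\kappa_1/(1+\delta)$. Then

$$(1-13\delta\ell)\hat\kappa-8\le y^*\le\hat\kappa.$$

A rival in shell $j$ has error at most $3r_j$. If $y_j\ge y^*$, this is at most $3ue^{-y^*}$.

If $y_j<y^*$ and the shell is nonempty, then $\nu_j\ge1-5\delta$, and hence $\nu_j(1+6\delta)\ge1$. By (10) and (11), the shell contains a survivor with probability at most

$$\delta^{-1}\exp\{-\nu_j(1+6\delta)(y^*-y_j)\}\le\delta^{-1}e^{y_j-y^*}.$$

It contributes at most $3\delta^{-1}ue^{-y^*}$ to the expected error. There are at most $1+2\hat\kappa/\delta$ such shells. Therefore

$$\mathbb E|\hat B\triangle A|\le\frac{3\,\mathbb ED}\delta+3ue^{-y^*}\Big(1+\frac1\delta+\frac{2\hat\kappa}{\delta^2}\Big),$$

and (6) completes the proof. $\square$

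We now consider the random pool. Generate each contaminated point by first drawing its hidden type: normal, observed anomaly or unobserved anomaly. Let $A$ be the set of all anomalous positions and $A_c\supseteq J$ those of the observed type. As before, $u=|A|$ and $m=|A^c|$.

**Lemma A.4.**

*(a) Given $W$, the pool, $A$ and $A_c$, the set $J$ is a uniform $L$-subset of $A_c$.*

*(b) $\operatorname{err}(\mathsf{Alg}')=\mathbb E|(\hat A\triangle A)\setminus J|/n$.*

*(c) $\mathbb E[\operatorname{loss}(A);\,m\ge M]\le\big(1+\frac L{\alpha\eta n}\big)\,n\operatorname{err}(\mathsf{Alg})$.*

*(d) Let $\tau\le1/10$, $\kappa\ge1$ and $n\ge6\tau^{-2}(L+\kappa)/\eta$. There is an event $\mathcal E$, determined by $u$, on which*

$$(1-\tau)\eta n\le u-L\le u\le(1+2\tau)\eta n,\qquad|m-\pi n|\le\tau\pi n,\qquad m\ge4M.$$

*Moreover, $\mathbb E[\beta n+u;\,\mathcal E^c]\le C\beta ne^{-\kappa}$ for every $\beta\ge\eta$.*

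*Proof.* (a) Given the types, $J$ is uniform because of the shuffle. Given the types and $J$, the pool points are independent of each other and of $W$, with laws that depend only on their types.

(b) The $n$ contaminated points, together with their types, are exchangeable. So given $W$, the pool, the types and $J$, the test position is uniform on $V\setminus J$. The set $\hat A$ is computed without using that position.

(c) Condition on the types and fix an $M$-subset $T\subseteq A^c$. Its points are i.i.d. from $p^+$ and independent of $W$ and the rest of the pool. Each point outside $T$ is therefore misclassified with the error probability of $\mathsf{Alg}$ on its type, and points of $T$ are classified correctly. After averaging over types, the contaminated points contribute at most $n\operatorname{err}(\mathsf{Alg})$. The points of $J$ contribute at most $L\,\mathbb E p_c^-(h=0)\le L\operatorname{err}(\mathsf{Alg})/(\alpha\eta)$.

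(d) We have $u-L\sim\operatorname{Bin}(n,\eta)$. The assumption on $n$ gives

$$L\le\tau\eta n,\qquad\eta n\ge6\tau^{-2}\kappa,\qquad\pi n\ge6\tau^{-2}\kappa M.$$

The listed bounds thus hold on $\mathcal E=\{|u-L-\eta n|\le\tau\min(\eta,\pi)n\}$. The Chernoff bound for the rarer class gives $\Pr(\mathcal E^c)\le2e^{-2\kappa}$. Since $\mathbb Eu^2\le5(\eta n)^2$, the last claim follows from Cauchy–Schwarz. $\square$

*Proof of Theorem 3.4.* Let $\delta$ be the largest number in $(0,1/100]$ with $16\delta\ell\le\xi/2$. Then $\delta^{-1}=O(\xi^{-1}\log(1/\xi))$, so $\delta^{-2}=O(\xi^{-3})$ and $\delta^{-3}=O(\xi^{-4})$.

We always have $|\hat A\triangle A|\le\beta n+u$, so $\operatorname{err}(\mathsf{Alg}')\le3\bar\eta/\delta$. This proves the theorem if $\kappa<1$ or $\alpha<1/2$.

Otherwise, apply Lemma A.4(d) with $\tau=\delta$. On $\mathcal E$,

$$\frac1{2\delta}\le w=\frac{\beta n}u\le\frac{2\bar\eta}{\delta\eta},\qquad(1-3\delta)\kappa\le\hat\kappa\le2\kappa.$$

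Since $\beta n\ge2u$, replacing a set larger than $\beta n$ by $\emptyset$ cannot increase its distance to $A$.

Condition as in Lemma A.4(a), which fixes $F$ and $\mathcal C$. If $|A_c|\ge u/2$, apply Lemma A.3. If $|A_c|<u/2$, use $|\hat A\triangle A|\le(w+1)u\le2(w+1)|A\setminus A_c|$. In both cases, the conditional expectation of $|\hat A\triangle A|$ on $\mathcal E$ is at most

$$\frac{C\bar\eta}{\delta^3\eta}\big(\operatorname{loss}(A)+|A\setminus A_c|\big)+\frac C{\delta^2}(1+\kappa)\,\eta n\,e^{-(1-\xi/2)\kappa}.$$

Now $\mathbb E|A\setminus A_c|=(1-\alpha)\eta n$ and $(1+\kappa)e^{-\xi\kappa/2}\le2/\xi$. Taking expectations and using Lemma A.4(b)–(d) proves the theorem. $\square$

## B. Proof of Theorem 3.2

Let $\tau\le1/10$ be a sufficiently small constant multiple of $\xi$, and put $\zeta=e^{-\tau^2\kappa}$. Form the same pool. Split $J$ at random into $J_1$ and $J_2$, of sizes $L_1=\lceil L/2\rceil$ and $L_2=\lfloor L/2\rfloor\ge L/3$.

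First build the code with $\delta=1/100$, and let $R\in\mathcal C$ minimize $|B|+(100\eta n/L_1)|J_1\setminus B|$. Next define

$$F'(T)=F(T)\cup J_1,\qquad\theta_2=\frac{2\eta n}{L_2},\qquad\lambda=\frac\tau{\theta_2},\qquad\Psi(T)=|F'(T)|+\theta_2|J_2\setminus F'(T)|.$$

With $Q=Q_{R,\zeta}$, draw $T$ from the distribution $\Gamma\propto Qe^{-\lambda\Psi}$. Output $\hat A=F'(T)$, except that $\hat A=\emptyset$ if this set is larger than $4\eta n$ or there are no candidates.

Lemma A.4(b) still applies. The error is always at most $6\eta$, so we may assume $\tau^2\kappa\ge1$. Condition on $W$, the pool and $A$, and work on the event $\mathcal E$ of Lemma A.4(d). There, replacement by $\emptyset$ cannot increase the error.

Lemma A.3 applies to the first stage with $w\in[50,200]$ and $\hat\kappa\ge\kappa/8$. It gives

$$\mathbb E|R\triangle A|\le C\big(\operatorname{loss}(A)+ue^{-\kappa/40}\big)\le C\big(\operatorname{loss}(A)+\zeta u\big).\tag{12}$$

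Now condition also on $J_1$. This fixes $Q$ and $F'$, and $J_2$ is uniform in $A\setminus J_1$. For fixed $T$, let

$$a=|A\setminus F'(T)|,\qquad b=|F'(T)\setminus A|,\qquad d(T)=a+b,\qquad X=|J_2\setminus F'(T)|.$$

Then $\Psi(T)-u=b-a+\theta_2X$ and $\theta_2\mathbb EX=w_2a$, where $w_2=2\eta n/(u-L_1)\in[2-4\tau,2+4\tau]$. By (4) and $1-e^{-\tau}\ge\tau(1-\tau/2)$,

$$\mathbb E_{J_2}e^{-\lambda(\Psi(T)-u)}\le e^{-\lambda(1-5\tau)d(T)},\qquad\mathbb E_{J_2}[\Psi(T)-u]\le(1+4\tau)d(T).\tag{13}$$

Apply the variational inequality $\mathbb E_\Gamma f\le\operatorname{KL}(\Gamma\|Q)+\log\mathbb E_Qe^f$ to $f=\lambda[(1-5\tau)d-(\Psi-u)]$. By (13) and Jensen's inequality, the logarithmic term has nonpositive expectation. Hence

$$(1-5\tau)\,\mathbb E_{J_2}\mathbb E_\Gamma d\le\mathbb E_{J_2}\Big[\mathbb E_\Gamma(\Psi-u)+\lambda^{-1}\operatorname{KL}(\Gamma\|Q)\Big].$$

For each $J_2$, the distribution $\Gamma$ minimizes the bracket over all distributions of $T$. Replace it by $P_A$, and use (13) together with $d(T)\le|F(T)\triangle A|$. This yields

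$$(1-5\tau)\,\mathbb E_{J_2}\mathbb E_\Gamma d\le(1+4\tau)\operatorname{loss}(A)+\lambda^{-1}\operatorname{KL}(P_A\|Q).\tag{14}$$

Lemma A.2 with $B=A$ gives

$$\operatorname{KL}(P_A\|Q)\le\frac Mm\big[(2+\tau^2\kappa)|R\triangle A|+2\zeta u\big].$$

Since $M/(m\lambda)\le12/(\tau\kappa)$ and $\tau^2\kappa\ge1$, the last term in (14) is at most $36\tau|R\triangle A|+24\tau\zeta u$. Averaging over $J_1$ and using (12), we obtain

$$\mathbb E|\hat A\triangle A|\le(1+C\tau)\operatorname{loss}(A)+C\zeta u.$$

Finally, remove the remaining conditioning using Lemma A.4(c),(d), with $\alpha=1$ and $\beta=4\eta$:

$$\operatorname{err}(\mathsf{Alg}')\le(1+C\tau)(1+\tau)\operatorname{err}(\mathsf{Alg})+C\eta e^{-\tau^2\kappa}.$$

The choice of $\tau$ completes the proof. $\square$

## C. Proof of Theorem 3.3

Write $C_0$ for the constant in the condition on $L$, which we take sufficiently large. We may assume $M+K\ge1$.

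**Construction.** Let $W$ contain $N$ contaminated samples and the seed. Form the pool using the $L$ samples from $\tilde p$, whose positions are $J$. Candidates are now the sets with $0.99\eta n\le|B|\le1.02\eta n$. They satisfy $|B^c|\ge2M$, $|B|\ge2K$ and

$$\frac M{|B^c|}+\frac K{|B|}\le s:=\frac{2(\eta M+K)}{\eta n}.$$

Under $P_B$, draw $T=(T^+,T^-)$, consisting of a uniform $M$-subset of $B^c$ and an independent uniform $K$-subset of $B$. Run $\mathsf{Alg}$ with these as its two labeled datasets. Let $F(T)$ consist of $T^-$ and the flagged positions outside $T^+\cup T^-$. Define the loss, the cells and the code as before, with $\delta=1/4$. Put $\lambda=L/(\eta n)$, and let $\hat A\in\mathcal C$ minimize

$$\Phi(B)=0.36\lambda|B|-|J\cap B|.$$

The covering claim of Lemma A.1 holds with the same proof. Total variation is subadditive over product measures, so applying the upper bound in (5) to each factor gives

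$$s\,|B\triangle B'|\ge1/2\qquad\text{for distinct }B,B'\in\mathcal C.\tag{15}$$

**The pool.** Let $A$ be the set of anomalous positions and $L_1=|J\cap A|$. Let $\mathcal E$ be the event that $L_1\ge0.49L$ and $\big||A\setminus J|-\eta n\big|\le0.01\eta n$. Chernoff bounds give $\Pr(\mathcal E^c)\le3e^{-cL}\le\epsilon$. On $\mathcal E$, the set $A$ is a candidate, $|A^c|\ge1.99\eta n$, and

$$0.48\lambda\le\frac{L_1}{|A|}\le1.02\lambda,\qquad\frac{L-L_1}{|A^c|}\le0.26\lambda.$$

Lemma A.4(b) is unchanged. The argument for Lemma A.4(c) gives $\mathbb E[\operatorname{loss}(A);\mathcal E]\le2n\operatorname{err}(\mathsf{Alg})$, because the expected numbers of anomalous and normal pool points are at most $2\eta n$ and $2\pi n$.

Condition on $W$, the pool, $A$ and $L_1$, and assume $\mathcal E$. As in Lemma A.4(a), $J\cap A$ and $J\setminus A$ are independent uniform subsets of $A$ and $A^c$ of the given sizes.

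**One competitor.** Fix $B$, and let $a=|A\setminus B|$, $b=|B\setminus A|$ and $d=a+b$. Then

$$\Phi(B)-\Phi(A)=|J\cap(A\setminus B)|-|J\cap(B\setminus A)|+0.36\lambda(b-a).$$

Using (4), $1-e^{-1/4}\ge0.22$ and $e^{1/4}-1\le0.29$, we get

$$\mathbb Ee^{-(\Phi(B)-\Phi(A))/4}\le\exp\{\lambda a(0.09-0.48\cdot0.22)+\lambda b(0.26\cdot0.29-0.09)\}\le e^{-\lambda d/100}.$$

Therefore

$$\Pr\big(\Phi(B)-\Phi(A)\le\lambda d/50\big)\le e^{-\lambda d/200}.\tag{16}$$

**Counting.** Let $Q$ be the product of $Q_{A,\epsilon}$ on $M$-subsets and $Q_{A^c,\epsilon}$ on $K$-subsets. Applying Lemma A.2 to both factors shows that $\log(P_B(T)/Q(T))$ is at most

$$\big(|T^+\cap A|+|T^-\setminus A|\big)\log(1/\epsilon)+2s(d+2\epsilon n).$$

Suppose $r\ge\max(d,\epsilon n)$. This nonnegative quantity then has $P_B$-mean at most $10sr\log(1/\epsilon)\le20\lambda r/C_0$. By Markov's inequality, it is at most $40\lambda r/C_0$ on a subset of $\mathcal T_B$ of probability at least $1/4$. Since cells are disjoint,

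$$|\{B\in\mathcal C:|B\triangle A|\le r\}|\le4e^{40\lambda r/C_0}\qquad(r\ge\epsilon n).\tag{17}$$

**Selection.** Fix $B_0\in\mathcal C$ with $d_0=|B_0\triangle A|\le8\operatorname{loss}(A)$. Put $D=d_0+(\Phi(B_0)-\Phi(A))_+/\lambda$, so that $\mathbb ED\le3d_0$.

Suppose $d=|\hat A\triangle A|$ exceeds both $50D$ and $\epsilon n$. Then $\hat A$ satisfies the event in (16). Also $\hat A\ne B_0$ and $|\hat A\triangle B_0|\le2d$, so (15) gives $d\ge r_0:=\max(\epsilon n,1/(4s))$. Note that $\lambda r_0\ge(C_0/8)\log(1/\epsilon)$.

Apply (16) and (17) to the shells $2^jr_0\le d<2^{j+1}r_0$. The probability of this case is at most

$$\sum_{j\ge0}4\exp\Big\{2^j\lambda r_0\Big(\frac{80}{C_0}-\frac1{200}\Big)\Big\}\le\sum_{j\ge0}4\epsilon^{\,2^jC_0/3200}\le\epsilon.$$

Since $|(\hat A\triangle A)\setminus J|\le n$ always, we conclude that

$$\operatorname{err}(\mathsf{Alg}')\le\frac{50\,\mathbb E[D;\mathcal E]}n+3\epsilon\le C\big(\operatorname{err}(\mathsf{Alg})+\epsilon\big).\qquad\square$$

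## D. Proof of Proposition 3.5

Let $f=\pi p^+(h=1)$, $g=\eta p^-(h=0)$ and $Z=p_{\rm data}(h=0)=\pi-f+g$. If $Z=0$, then $f=\pi$ and the bound is trivial. Otherwise $p_h\ge(\pi/Z)p^+$ on $\{h=0\}$, so

$$\operatorname{TV}(p_h,p^+)\le1-\frac{\pi-f}{\max(\pi,Z)}\le\frac{\max(f,g)}\pi\le\frac{\operatorname{err}(h)}{\pi}.$$

For the converse, mutual singularity gives a set $S$ with $p^+(S)=1$ and $p^-(S)=0$. Then $dp^+/dp_{\rm data}=\mathbf 1_S/\pi$. Let $\varphi$ be the density of the absolutely continuous part of $p_g$ with respect to $p_{\rm data}$, and flag $\mathbf x$ when $\varphi(\mathbf x)<1/(2\pi)$. Every misclassified point has $|\varphi-\mathbf 1_S/\pi|\ge1/(2\pi)$. Hence

$$\operatorname{err}(h)\le2\pi\int|\varphi-\mathbf 1_S/\pi|\,dp_{\rm data}\le4\pi\operatorname{TV}(p_g,p^+).\qquad\square$$

## E. Proof of Theorems 4.1 and 4.2

*Proof of Theorem 4.1.* Choose a power of two $q$ with $e^{\kappa+1}\le q<2e^{\kappa+1}$, and put

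$$t=\frac\eta{q-1},\qquad\mu=\frac{Mt}\pi,\qquad k=\Big\lceil\frac{\kappa+1/2}{\kappa+1}\,\mu\Big\rceil.$$

Then $\eta e^{-\kappa}/(2e)\le t\le\eta e^{-\kappa}\le\pi$. The sample space is $(\mathbb F_q^k\times\mathbb F_q)\cup\{\star\}$. For $\mathbf s\in\mathbb F_q^k$, let $H_{\mathbf s}=\{(\mathbf v,y):y=\langle\mathbf s,\mathbf v\rangle\}$, and define

$$p^-_{\mathbf s}=\operatorname{Unif}(\mathbb F_q^{k+1}\setminus H_{\mathbf s}),\qquad p^+_{\mathbf s}=\frac t\pi\operatorname{Unif}(H_{\mathbf s})+\Big(1-\frac t\pi\Big)\operatorname{Unif}(\{\star\}).$$

The supports are disjoint. For every $\mathbf s$, the mixture gives mass $tq^{-k}$ to each pair $(\mathbf v,y)$, so $p_{\rm data}$ does not depend on $\mathbf s$.

The normal dataset contains $\operatorname{Bin}(M,t/\pi)$ points of $H_{\mathbf s}$. With probability tending to one, this number exceeds $k$ by at least a fixed positive multiple of $M$. A union bound over nonzero linear functionals shows that $k+j$ uniform vectors fail to span $\mathbb F_q^k$ with probability at most $q^{-j}$. Solving the linear system therefore recovers $\mathbf s$, and hence a perfect detector, with probability tending to one. This proves the first claim.

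For the second claim, draw $\mathbf s$ uniformly. The contaminated data are independent of $\mathbf s$. Each $p^-_{\mathbf s}$ is at most $q/(q-1)$ times the uniform distribution on $\mathbb F_q^{k+1}$. Any estimator based on $L\le\kappa\eta M/\pi=\kappa(q-1)\mu$ anomalies thus satisfies

$$\Pr(\hat{\mathbf s}=\mathbf s)\le q^{-k}\Big(\frac q{q-1}\Big)^L\le\exp\{-(\kappa+1)k+\kappa\mu\}\le e^{-\mu/2}.$$

For $\mathbf s\ne\mathbf s'$, we have $p_{\rm data}(H_{\mathbf s}\triangle H_{\mathbf s'})=2t(1-1/q)\ge t$. A detector can therefore have error below $t/2$ for at most one value of $\mathbf s$, and we take that value as $\hat{\mathbf s}$ when it exists. The average error is at least $(1-e^{-\mu/2})t/2$. Since $4e<11$, this exceeds $\eta e^{-\kappa}/11$ for large $M$. $\square$

*Proof of Theorem 4.2.* Let $p_{\rm data}$ give masses $\pi-\eta_u,\ \eta_u,\ \eta_u,\ \alpha\eta$ to the points $0,1,2,3$. In both instances, point $0$ is normal and $p_c^-$ is concentrated on point $3$. In instance $i\in\{1,2\}$, point $i$ is the unobserved anomaly and point $3-i$ is normal.

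The two instances have the same $p_{\rm data}$ and $p_c^-$, and the two errors of any detector sum to at least $2\eta_u$. This gives the lower bound.

For the upper bound, accept point $0$, flag point $3$, and accept each of points $1$ and $2$ exactly when it appears in $\mathcal X^+$. The error is $\eta_u(1-\eta_u/\pi)^M\le\eta_ue^{-M\eta_u/\pi}$. $\square$
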